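# The Exact Price of Data Heterogeneity in Differentially Private Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract:** Convergence bounds for differentially private federated averaging (DP-FedAvg) measure non-i.i.d. data by the gap $\Gamma$ between the global minimum and the average of the local minima. We ask what multiple of $\Gamma$ must remain after $R$ communication rounds, whichever private protocol is used. For smooth, strongly convex losses with condition number $\kappa$, in the limit of large datasets and a loose gradient bound, the minimax excess loss is exactly
$$\frac{\Gamma}{\sinh^2(R\theta)},\qquad \theta=\ln\frac{\sqrt\kappa+1}{\sqrt\kappa-1}.$$
We establish three facts. (i) One-shot averaging, followed by Peaceman–Rachford rounds and a geometrically weighted average, attains this value for every $R$. The last iterate of the same run is exactly minimax for the parameter error. (ii) No $(\epsilon,\delta)$-private protocol improves either constant, even with unlimited local computation and message length. (iii) With $n$ records in dimension $d$, the lower bound needs only $\delta\ll1/n$ and $d\gg\ln n$. If either relation is reversed, one round already gives vanishing error.

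**Keywords:** federated learning; differential privacy; data heterogeneity; minimax error; communication rounds

**MSC:** 68W15; 68P27; 90C25

## 1. Introduction

In federated learning (FL), clients train a common model by exchanging messages with a parameter server (PS). Rounds of communication are expensive, so federated averaging (FedAvg) lets each client take many local steps between uploads [1]. With non-i.i.d. data, these steps pull the clients toward different models. Following [2], the disagreement is often measured by
$$\Gamma=F^\star-\sum_kp_kF_k^\star,$$
the loss incurred by requiring all clients to share one model.

The uploads can also expose individual records, which is the reason for imposing differential privacy (DP) [3]. Li, Wang and Wu [4] analyze a DP-FedAvg algorithm that perturbs the local model once after every $Q$ steps. Their error bound after $t$ steps contains a term of order $\kappa^2\Gamma/t$. They argue that an intermediate $Q$ minimizes the number of rounds. They also note that a very large $Q$ leads to one-shot averaging, which suffers on heterogeneous data.

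Such an analysis does not tell us how much of the dependence on $\Gamma$ is unavoidable. Neither privacy nor heterogeneity forces interaction alone. Without privacy, the clients can upload their data. If $\Gamma=0$, they can upload slightly perturbed local minimizers. We therefore ask:

*When both constraints are present, what is the smallest $C$ for which some $R$-round protocol guarantees excess loss $C\Gamma$, up to a term that vanishes as the datasets grow?*

We determine $C$ for every $R$ and $\kappa$.

### 1.1. Related Work

- **Round complexity.** Arjevani and Shamir [5] proved a lower bound of order $\sqrt\kappa\log(1/\text{error})$ for algorithms obeying a span restriction. Their unrestricted bound covers one round, and they ask about more rounds. Recent work treats local SGD [6], oracle models under interpolation [7], and the exact bias–conditioning tradeoff for a class of local updates [8]. Exact minimax constants are known for centralized first-order oracles [9]. These models restrict how the losses are accessed.
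- **Lower bounds under privacy.** Dagan and Feldman [10] showed that convex learning in the local model needs interaction, leaving the multi-round case open. Gao et al. [11] gave round-efficient methods with record-level privacy and pointed out that a lower bound for private protocols was missing. The bounds in [12,13] concern private oracles and statistical estimation, respectively.
- **Splitting methods.** The iteration we use is Peaceman–Rachford splitting, brought to FL as FedSplit [14]. Its contraction factor $e^{-\theta}$ is known [15]; see also [16]. What we add is the initialization, the output weights and the exact inequality in terms of $\Gamma$.

Our proofs borrow several ideas. The upper bound uses the interpolation inequalities of performance estimation [17]. The lower bound combines the alternating chain of [5], pointer chasing [18] (applied to local privacy in [19]), and the Boneh–Shaw fingerprinting code [20] (applied to DP in [21]). To obtain exact constants, we close the chain into a cycle and hide its starting direction from every client.

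### 1.2. Contributions

- **Exact guarantees.** One anytime algorithm has excess loss at most $C_R\Gamma$ and parameter error at most $C'_R\Gamma$, with the constants in (1), apart from noise and local solver error. No distance from an initial point appears (Theorems 1 and 2).
- **Matching lower bounds.** No private protocol achieves smaller constants (Theorem 3).
- **Sharp range of validity.** The price of heterogeneity switches on at the scales $\delta\approx1/n$ and $d\approx\ln n$ (Theorem 4).

**Synopsis:** Table 1 lists the notation. Section 2 defines the model and the algorithm, Section 3 states the results, Section 4 evaluates the constants, and Section 5 concludes. Proofs are in the appendices.

**Table 1.** Notation.

| Notation | Definition |
|---|---|
| $N,\ n_k,\ n$ | Numbers of clients, of records at client $k$, and of all records |
| $R,\ Q,\ d$ | Numbers of rounds, of local steps per round, and of model parameters |
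| $\mu,\ L,\ \kappa$ | Strong convexity, smoothness, and $\kappa=L/\mu>1$ |
| $\rho=e^{-\theta}$ | $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ |
| $\mathcal G$ | Gradient bound |
| $\epsilon,\ \delta$ | Privacy parameters of the whole transcript |
| $\mathrm{TV}$ | Total variation distance |

## 2. Preliminaries

### 2.1. Federated Learning

We identify a record with its loss $\ell:\mathbb R^d\to\mathbb R$. Client $k$ holds $n_k$ records, whose average is $F_k$. The goal is to minimize $F=\sum_{k=1}^Np_kF_k$, where $p_k=n_k/n$. We write $w^\star$ for the minimizer of $F$, and $F^\star,F_k^\star$ for the minimum values. The heterogeneity of a dataset $\mathcal D$ is $\Gamma(\mathcal D)=F^\star-\sum_{k=1}^Np_kF_k^\star$.

**Definition 1** (Protocol). *The initial transcript $\Pi_0$ is a public random seed. In round $r$, the clients independently draw messages from distributions determined by their own data and by $\Pi_{r-1}$. Appending these messages gives $\Pi_r$. The output $\hat w$ is a function of $\Pi_R$.*

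Messages and local computation are unrestricted. Private client state is covered, since it can be resampled given the client's data and the transcript. Any rule for sampling clients or mini-batches is also covered.

### 2.2. Differential Privacy

**Definition 2** ([3]). *A protocol is $(\epsilon,\delta)$-DP if $\mathbb P_{\mathcal D}[\Pi_R\in S]\le e^\epsilon\,\mathbb P_{\mathcal D'}[\Pi_R\in S]+\delta$ for every event $S$ and all $\mathcal D,\mathcal D'$ that differ in the value of one record.*

As in [4], the PS sees every upload. A guarantee of $(\epsilon,\delta)$ per round gives $(R\epsilon,R\delta)$ in this sense.

### 2.3. The Algorithm

**Algorithm 1.** Private FedSplit started from one-shot averaging.

For $r=0,\dots,R-1$:

1. If $r=0$, client $k$ sets $\lambda_0=0$ and $z_0^k=0$. Otherwise it sets $\lambda_r=\sqrt{\mu L}$ and $z_r^k=2v_{r-1}-c_{r-1}^k$.
2. Starting at $\lambda_rz_r^k/(\mu+\lambda_r)$, it takes $Q$ gradient steps of size $1/(L+\lambda_r)$ on $F_k(x)+\frac{\lambda_r}2\|x-z_r^k\|^2$. The result is $x_r^k$.
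3. It draws $\xi_r^k\sim\mathcal N(0,\sigma_k^2I_d)$. It uploads $c_0^k=x_0^k+\xi_0^k$ if $r=0$, and $c_r^k=2x_r^k-z_r^k+\xi_r^k$ otherwise.
4. The PS broadcasts $v_r=\sum_kp_kc_r^k$.

The outputs are
$$w_{\rm avg}=\frac{\sum_{r=0}^{R-1}\rho^{-2r}v_r}{\sum_{r=0}^{R-1}\rho^{-2r}},\qquad w_{\rm last}=v_{R-1}.$$

The *ideal run* has $\sigma_k=0$ and solves the local problems exactly.

## 3. Theoretical Analysis

### 3.1. Assumptions

**Assumption 1.** *Every loss is $\mu$-strongly convex and $L$-smooth.*

**Assumption 2.** *Every loss satisfies $\|\nabla\ell(w)-\mu w\|\le\mathcal G$ for all $w$.*

A strongly convex function on $\mathbb R^d$ has unbounded gradients, so Assumption 2 removes the regularizer before imposing the gradient bound of [4].

Define the minimax errors
$$\mathcal E_R=\inf\sup\ \mathbb E\big[F(\hat w)-F^\star\big],\qquad \mathcal E_R'=\inf\sup\ \tfrac\mu2\,\mathbb E\|\hat w-w^\star\|^2 .$$
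The infima are over $(\epsilon,\delta)$-DP protocols with $R$ rounds. The suprema are over datasets that satisfy Assumptions 1 and 2 and have $\Gamma(\mathcal D)\le\Gamma$. The constants that govern these errors are
$$C_R=\frac1{\sinh^2(R\theta)}=\frac{4\rho^{2R}}{(1-\rho^{2R})^2},\qquad C_R'=\Big(1-\frac1{\sqrt\kappa}\Big)^2\rho^{2R-2}.\tag{1}$$

### 3.2. Privacy Analysis

**Lemma 1.** *Under Assumptions 1 and 2, each upload of client $k$ has $\ell_2$-sensitivity at most $2\mathcal G/(\mu n_k)$, for every $Q$. Algorithm 1 is $(\epsilon,\delta)$-DP when*
$$\sigma_k^2=\frac{8R\mathcal G^2(\epsilon+\ln(1/\delta))}{\mu^2n_k^2\epsilon^2}.\tag{2}$$

**Proof.** See Appendix A. □

### 3.3. Convergence Analysis

**Theorem 1.** *Under Assumption 1, for any number of clients and any weights, the ideal run satisfies*
$$F(w_{\rm avg})-F^\star\le C_R\,\Gamma(\mathcal D),\qquad \tfrac\mu2\|w_{\rm last}-w^\star\|^2\le C_R'\,\Gamma(\mathcal D).$$

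**Theorem 2.** *Under Assumptions 1 and 2, Algorithm 1 with the noise (2) satisfies*
$$\mathbb E[F(w_{\rm avg})-F^\star]\le\big(\sqrt{C_R\Gamma(\mathcal D)}+\nu\big)^2,\qquad \tfrac\mu2\mathbb E\|w_{\rm last}-w^\star\|^2\le\big(\sqrt{C'_R\Gamma(\mathcal D)}+\nu\big)^2,$$
*where*
$$\nu=\frac{R\mathcal G}{\mu}\sqrt{\frac L2}\left(e^{-Q/\kappa}+\frac1\epsilon\sqrt{8Rd\,\big(\epsilon+\ln(1/\delta)\big)\sum_{k=1}^N\frac1{n\,n_k}}\right).$$

**Proof of Theorems 1 and 2.** See Appendix B. □

### 3.4. Lower Bound for All Private Protocols

**Theorem 3.** *Suppose that the clients can be divided into two groups with $n/2$ records each. Let $B\ge3$ be an integer, and suppose that*
$$\delta\le\frac1{8RB^{3/2}n},\qquad d\ge36RB^2\ln\big(4RBn(1+\epsilon)\big),\qquad \mathcal G\ge(\sqrt B+\kappa\sqrt R)\sqrt{2\mu\Gamma}.$$
*Then*
$$\mathcal E_R\ge\Big(C_R-\frac{20\kappa^{3/2}}{\sqrt B}\Big)\Gamma,\qquad \mathcal E'_R\ge\Big(C'_R-\frac{20\kappa^{3/2}}{\sqrt B}\Big)\Gamma .$$

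**Proof.** See Appendix C. □

Together, the upper and lower bounds answer our question.

**Theorem 4.** *Fix $\mu<L$, $R$, $\Gamma>0$, $\epsilon>0$ and an even $N$, and let $n_k=n/N$. Let $n\to\infty$, with $d$ and $\delta$ depending on $n$.*

*(a) Suppose that $n\delta\to0$, $d/\ln n\to\infty$ and $d\ln(1/\delta)/n^2\to0$. For every $\eta>0$ and every sufficiently large fixed $\mathcal G$,*
$$(C_R-\eta)\Gamma\le\liminf\mathcal E_R\le\limsup\mathcal E_R\le C_R\Gamma .$$
*The same holds for $\mathcal E'_R$ with $C'_R$.*

*(b) If $n\delta\to\infty$ or $d/\ln n\to0$, then $\mathcal E_R\to0$ and $\mathcal E_R'\to0$ for every fixed $\mathcal G$, already for $R=1$.*

**Proof.** See Appendix E. □

**Remark 1** (The number of rounds). In regime (a), excess loss $\alpha$ is attainable if $R>\theta^{-1}\operatorname{arsinh}\sqrt{\Gamma/\alpha}$ and unattainable if $R$ is below this value. For $R\ll\sqrt\kappa$, the optimal error is about $\kappa\Gamma/(4R^2)$. For large $\kappa$, about $0.44\sqrt\kappa$ rounds are needed just to bring the error down to $\Gamma$.

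**Remark 2** (One-shot averaging). For $R=1$, Algorithm 1 is one-shot averaging, and $C_1=(\kappa-1)^2/(4\kappa)$. Its weakness on heterogeneous data is therefore shared, with the same worst-case constant, by every private one-round protocol.

**Remark 3** (The role of $Q$). The finite optimal $Q$ in [4] comes from drift and sensitivity bounds that grow with $Q$. The bound in Theorem 2 only improves as $Q$ grows. Theorem 3 shows that no choice of $Q$, clipping rule or sampling scheme can go below $C_R\Gamma$ in the limit.

**Remark 4** (The role of the output weights). Applying smoothness to the optimal bound on $w_{\rm last}$ gives excess loss $\kappa C_R'\Gamma$. This exceeds $C_R\Gamma$ by the factor $\big((1-\rho^{2R})/(1-\rho)\big)^2$, which has order $\min\{R^2,\kappa\}$. The contraction factor alone thus does not give even the order of the minimax excess loss.

## 4. Numerical Illustration

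Table 2 evaluates (1). Its entries are values of the formula, and no training experiments are involved.

**Table 2.** The minimax ratio $C_R$, and the least $R$ with $C_R\le0.01$.

| $\kappa$ | $R=1$ | $R=2$ | $R=5$ | $R=10$ | Least $R$ |
|---|---|---|---|---|---|
| $9$ | 1.78 | 0.284 | 0.0039 | $3.8\times10^{-6}$ | 5 |
| $10^2$ | 24.5 | 5.89 | 0.718 | 0.075 | 15 |
| $10^4$ | 2500 | 625 | 99.7 | 24.7 | 150 |

Theorem 1 can be checked by hand on a scalar example. Take $F_1=w^2/6$, $F_2=3(w-1)^2/2$ and $p_1=(2+\sqrt2)/4$. Then $\kappa=9$, $w^\star\approx0.607$ and $\Gamma\approx0.08634$. Two ideal rounds give $v_0\approx0.146$, $v_1\approx0.396$ and $w_{\rm avg}\approx0.346$. The excess loss is about $0.02456\approx0.284\,\Gamma$.

## 5. Conclusions and Future Works

Under record-level privacy, $R$ rounds reduce the cost of heterogeneity to $\Gamma/\sinh^2(R\theta)$ and, in the worst case, no further. The constants are exact in the limit of Theorem 4. We have not optimized the finite-sample terms in Theorems 2 and 3.

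The hard losses are specially designed and nonquadratic, so structured models may admit smaller constants. The exact constants also remain open when only some clients participate in each round, and when the clients cannot be split into two equal groups. Finally, our lower bound does not cover secure aggregation, where individual uploads need not be private.

## Appendix A. Proof of Lemma 1

Fix the past transcript, which determines $z_r^k$ and the starting point. One local step is a contraction with factor $1-(\mu+\lambda_r)/(L+\lambda_r)$. Replacing a record changes that step by at most $2\mathcal G/(n_k(L+\lambda_r))$. Summing the geometric series shows that $x_r^k$ has sensitivity at most $2\mathcal G/(n_k(\mu+\lambda_r))$. Since $\mu+\lambda_r\ge2\mu$ for $r\ge1$, the first claim follows.

By [22], $R$ adaptive Gaussian releases with sensitivity $\Delta$ and variance $\sigma^2$ are $\big(s+2\sqrt{s\ln(1/\delta)},\delta\big)$-DP, where $s=R\Delta^2/(2\sigma^2)$. With (2),
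$$\sqrt s=\frac{\epsilon}{2\sqrt{\epsilon+\ln(1/\delta)}}\le\sqrt{\epsilon+\ln(1/\delta)}-\sqrt{\ln(1/\delta)}.$$
Hence $s+2\sqrt{s\ln(1/\delta)}\le\epsilon$. □

## Appendix B. Proofs of Theorems 1 and 2

### Appendix B.1. Key Lemma

**Lemma A1.** *Let $f$ be $\frac{1-\rho}{1+\rho}$-strongly convex and $\frac{1+\rho}{1-\rho}$-smooth on a Euclidean space, with $f(0)=0$ and $\nabla f(0)=0$. For a point $x$, put*
$$g=\nabla f(x),\quad z=x+g,\quad c=x-g,\quad \alpha=\tfrac12(z+c/\rho),\quad\beta=\tfrac12(z-c/\rho).$$
*There are functions $K,K^*\ge0$ such that*
$$\langle\alpha(x),\beta(x')\rangle\le K(x)+K^*(x'),\quad\text{with equality if }x=x',\tag{A1}$$
$$\frac{8f(x)}{1-\rho^2}=\|z\|^2+\frac{4\rho K}{1-\rho}-\frac{4\rho K^*}{1+\rho},\tag{A2}$$
$$\frac{8(\langle g,x\rangle-f(x))}{1-\rho^2}=\|z\|^2-\frac{4\rho K}{1+\rho}+\frac{4\rho K^*}{1-\rho}.\tag{A3}$$

**Proof.** The definitions give
$$2x=(1+\rho)\alpha+(1-\rho)\beta,\qquad 2g=(1-\rho)\alpha+(1+\rho)\beta.\tag{A4}$$
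The function $h=f-\frac{1-\rho}{2(1+\rho)}\|\cdot\|^2$ is convex and $\Lambda$-smooth, where $\Lambda=4\rho/(1-\rho^2)$. By (A4),
$$\nabla h=\frac{2\rho}{1+\rho}\beta,\qquad x-\frac{\nabla h}\Lambda=\frac{1+\rho}2\alpha.$$
Define $K=\rho^{-1}\big(h-\|\nabla h\|^2/(2\Lambda)\big)$ and $K^*=\langle\alpha,\beta\rangle-K$. The standard inequality
$$h(x)\ge h(x')+\langle\nabla h(x'),x-x'\rangle+\frac{\|\nabla h(x)-\nabla h(x')\|^2}{2\Lambda}$$
rearranges to $K(x)\ge K(x')+\langle\beta(x'),\alpha(x)-\alpha(x')\rangle$, which is (A1). Taking $x'=0$ or $x=0$ gives nonnegativity.

Substituting (A4) into $f=\rho K+\|\nabla h\|^2/(2\Lambda)+\frac{1-\rho}{2(1+\rho)}\|x\|^2$ gives
$$\frac{8f}{1-\rho^2}=\|\alpha+\beta\|^2-\frac{4\rho}{1+\rho}\langle\alpha,\beta\rangle+\frac{8\rho K}{1-\rho^2},$$
which is (A2). Finally, (A3) follows from (A2) and
$$4\langle g,x\rangle=\|z\|^2-\|c\|^2=(1-\rho^2)\|z\|^2+4\rho^2(K+K^*).\qquad\square$$

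### Appendix B.2. Completing the Proof of Theorem 1

**Normalization.** Equip $(\mathbb R^d)^N$ with the inner product $\sum_kp_k\langle x^k,y^k\rangle$. Let $\mathcal V$ be the subspace of vectors with equal components, and let $J$ be the reflection in $\mathcal V$. Put
$$f_0(x)=\frac1{\sqrt{\mu L}}\sum_kp_kF_k(x^k),\qquad x^\star=(w^\star,\dots,w^\star),\qquad g^\star=\nabla f_0(x^\star)\in\mathcal V^\perp .$$
In the ideal run, redefine $z_0=x_0$ and put $z_R=Jc_{R-1}$. The local optimality conditions give $\nabla f_0(x_0)=0$ and, for $0\le r<R$,
$$z_r=x_r+\nabla f_0(x_r),\qquad c_r=x_r-\nabla f_0(x_r),\qquad z_{r+1}=Jc_r.$$

Let $f(x)=f_0(x^\star+x)-f_0(x^\star)-\langle g^\star,x\rangle$, to which Lemma A1 applies. Subtract $x^\star$ from each $x_r$, subtract $x^\star+g^\star$ from each $z_r$, and subtract $x^\star-g^\star$ from each $c_r$. The three relations then hold with $f$ in place of $f_0$. Moreover,
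$$g_0=-g^\star\in\mathcal V^\perp,\qquad\langle g_0,x_0\rangle-f(x_0)=\frac{\Gamma(\mathcal D)}{\sqrt{\mu L}},\qquad f(w)=\frac{F(w_{\rm avg})-F^\star}{\sqrt{\mu L}},$$
where $w\in\mathcal V$ has components $w_{\rm avg}-w^\star$. Subscripts $r$ and $w$ denote the quantities of Lemma A1 at $x_r$ and $w$. Set
$$t=\rho^{2R},\qquad u=\frac{1-t}2,\qquad\hat\Gamma=\frac{8\,\Gamma(\mathcal D)}{(1-\rho^2)\sqrt{\mu L}},\qquad\hat f=\frac{8f(w)}{1-\rho^2}.$$
Since $C_R=t/u^2$, the first claim of the theorem is $u^2\hat f\le t\hat\Gamma$.

Define $a_0=1/(1+\rho)$, $b_0=1/(1-\rho)$, and $a_r=b_r=\rho^{-2r}$ for $1\le r<R$. Then
$$t\sum_ra_r=\frac{\rho(\rho-t)}{1-\rho^2},\qquad t\sum_rb_r=\frac{\rho(\rho+t)}{1-\rho^2}.\tag{A5}$$

**Step 1: an energy identity.** We have $\|z_{r+1}\|^2=\|c_r\|^2=\rho^2(\|z_r\|^2-4K_r-4K_r^*)$. Iterating this and applying (A3) at $x_0$ gives
$$\|z_R\|^2=t\hat\Gamma-4t\sum_r(a_rK_r+b_rK^*_r).\tag{A6}$$
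The projection of $z_R$ onto $\mathcal V$ has components $w_{\rm last}-w^\star$. Therefore $\frac\mu2\|w_{\rm last}-w^\star\|^2\le\frac\mu2t\hat\Gamma=C_R'\Gamma(\mathcal D)$, which is the second claim.

**Step 2: an orthogonality relation.** Let $\bar\alpha=\sum_ra_r\alpha_r$ and $\bar\beta=\sum_rb_r\beta_r$. By (A4), the vector $y=a_0\alpha_0+b_0\beta_0$ equals $2g_0/(1-\rho^2)$, so it lies in $\mathcal V^\perp$. This is the property supplied by starting at the local minimizers. Direct substitution gives
$$\bar\alpha+\bar\beta=y+\sum_{r=1}^{R-1}\rho^{-2r}z_r,\qquad\frac{\bar\alpha-\bar\beta}\rho=-y+\sum_{r=0}^{R-1}\rho^{-2r-2}c_r .$$
Put $e=t(\bar\alpha-\bar\beta)/\rho$. Its projection onto $\mathcal V$ is $P=\frac{1-t}{1-\rho^2}w$, and
$$2P-e=Je=t(\bar\alpha+\bar\beta)+z_R.$$
Define
$$P_+=\frac{u\alpha_w}{1-\rho},\quad P_-=\frac{u\beta_w}{1+\rho},\quad Y_+=P_+-\frac t\rho\bar\alpha,\quad Y_-=P_-+\frac t\rho\bar\beta .$$
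Then $P_++P_-=P$, $\;Y_++Y_-=P-e\in\mathcal V^\perp$, and $uz_w=(1-\rho)P_++(1+\rho)P_-$. Consequently,
$$\langle P_++P_-,\,Y_++Y_-\rangle=0,\qquad z_R=uz_w+\big[(1+\rho)Y_++(1-\rho)Y_-\big].\tag{A7}$$

**Step 3: a lower bound on $\|z_R\|^2$.** Expand the square of the second relation in (A7). After subtracting $2(1-\rho^2)$ times the first relation, the cross term is
$$4\rho(1+\rho)\langle P_-,Y_+\rangle-4\rho(1-\rho)\langle P_+,Y_-\rangle .$$
For any vectors $s,s'$ and any $\lambda\in[0,1]$, we have $\|s+s'\|^2\ge4\lambda\langle s,s'\rangle$. With $\lambda=\rho/(1+\rho)$, the squared norm of the bracket in (A7) is at least $4\rho(1-\rho)\langle Y_+,Y_-\rangle$. Adding the terms gives
$$\|z_R\|^2\ge u^2\|z_w\|^2+4\rho(1+\rho)\langle P_+,P_-\rangle-4t\langle\bar\alpha,\beta^\circ\rangle,\tag{A8}$$
where
$$\beta^\circ=(1+\rho)P_-+(1-\rho)Y_-=\frac{1-t}{1+\rho}\beta_w+\frac{t(1-\rho)}\rho\sum_rb_r\beta_r .$$

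By (A2) and the equality case of (A1), the first two terms on the right of (A8) sum to $u^2\hat f+\frac{8\rho u^2}{1-\rho^2}K_w^*$. By (A5), the coefficients in $\beta^\circ$ sum to one. Hence (A1) gives
$$\langle\bar\alpha,\beta^\circ\rangle\le\sum_ra_rK_r+\Big(\sum_ra_r\Big)\Big(\frac{1-t}{1+\rho}K_w^*+\frac{t(1-\rho)}\rho\sum_rb_rK_r^*\Big).$$
Insert these two facts into (A8) and compare with (A6). The terms in $K_r$ cancel, and (A5) leaves
$$t\hat\Gamma-u^2\hat f\ \ge\ \frac{4t(1+t)}{1+\rho}\sum_rb_rK_r^*+\frac{2\rho(1-t^2)}{(1+\rho)^2}K_w^*\ \ge\ 0.\qquad\square$$

### Appendix B.3. Completing the Proof of Theorem 2

By Assumption 2, each local run starts within $\mathcal G/(\mu+\lambda_r)$ of its target. Each step contracts this distance by a factor at most $1-1/\kappa$. Stopping after $Q$ steps therefore changes the upload by at most $(\mathcal G/\mu)e^{-Q/\kappa}$.

The ideal map $c_{r-1}\mapsto c_r$ is a reflection followed by a reflected proximal map, so it is nonexpansive. By Minkowski's inequality, the root mean square distance between the actual and ideal $c_r$ is at most
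$$R\Big(\frac{\mathcal G}\mu e^{-Q/\kappa}+\Big(d\sum_kp_k\sigma_k^2\Big)^{1/2}\Big)=\nu\sqrt{2/L}.$$
The same bound holds for both outputs, which are projections of convex combinations of the $c_r$. The functions $\sqrt{F-F^\star}$ and $\sqrt{\mu/2}\,\|\cdot-w^\star\|$ are $\sqrt{L/2}$-Lipschitz. Theorem 1 and Minkowski's inequality finish the proof. □

## Appendix C. Proof of Theorem 3

The model consists of $2R$ blocks arranged in a cycle. Each block has one relevant direction, and the data contain tables that map it to the relevant direction of the next block. Privacy prevents a table from being published in advance, so the protocol advances only one block per round along each side of the cycle. The far block is never reached.

### Appendix C.1. The Hard Datasets

**Codewords.** Put $\zeta=2/B$, $M=\lceil32(RBn)^3(1+\epsilon)\rceil$ and $h=\lceil6B\ln M\rceil$. By the Chernoff bound, two random words in $[B]^h$ agree in more than $\zeta h$ positions with probability at most $e^{-h/(3B)}\le M^{-2}$. So there are $M$ words with no such pair. Encode their letters as indicator vectors and divide by $\sqrt h$. This gives a set $\mathcal U\subset\{0,h^{-1/2}\}^{Bh}$ of $M$ unit vectors whose pairwise inner products lie in $[0,\zeta]$.

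Let $\mathcal U_j=\mathcal U$ for $j<R$, and let $\mathcal U_R$ consist of the first $B$ standard basis vectors of $\mathbb R^{Bh}$.

**The starting direction.** Label the two groups of clients by $s\in\{+,-\}$. Draw $U_0\in\mathcal U$ and $\chi_+\in\{\pm1\}^{Bh}$ independently and uniformly. Obtain $\chi_-$ from $\chi_+$ by flipping the signs on the support of $U_0$. Each $\chi_s$ by itself is independent of $U_0$. Write $S=(U_0,\chi_+,\chi_-)$.

**The cycle.** The blocks are $w_0$, $w_R$, and $w_{s,j}$ for $s=\pm$ and $1\le j<R$, each in $\mathbb R^{Bh}$. The hypothesis on $d$ implies $2RBh\le d$. Any remaining coordinates carry only the regularizer $\frac\mu2\|\cdot\|^2$ and can be ignored. With $\odot$ denoting the coordinatewise product, define
$$w_{s,0}=h^{-1/2}\mathbf 1-\chi_s\odot w_0,\qquad w_{s,R}=w_R .$$
For $1\le j\le R$, edge $(s,j)$ joins $w_{s,j-1}$ to $w_{s,j}$ and is owned by group $(-1)^{j-1}s$. The $R$ edges owned by one group involve disjoint blocks.

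**The tables.** Independently for each edge $(s,j)$ and each $u\in\mathcal U$, draw independent uniform $a_u,a'_u\in\mathcal U_j$ and an independent threshold $m_u\in\{0,\dots,n/2\}$. The threshold has probabilities
$$\pi_i=\frac1{2Rn}\quad(i<n/2),\qquad\pi_{n/2}=1-\frac1{4R}.$$
Let $\Theta_{s,j}$ collect these variables. Record $i\in[n/2]$ of the owning group holds the table
$$T^i_{s,j}(u)=\begin{cases}a_u,&i\le m_u,\\ a'_u,&i>m_u.\end{cases}$$
Define pointers by $U_{s,0}=U_0$ and $U_{s,j}=a_{U_{s,j-1}}$, using the variables of edge $(s,j)$.

Let $\mathcal A$ be the event that $U_{+,R}=U_{-,R}$ and that $m_{U_{s,j-1}}=n/2$ on every edge. On $\mathcal A$, every record of the owning group maps $U_{s,j-1}$ to $U_{s,j}$. We have
$$\mathbb P[\mathcal A]=\frac1B\Big(1-\frac1{4R}\Big)^{2R}\ge\frac1{2B}.\tag{A9}$$

**The losses.** Let $\varphi_j=\pi/4$ for $j<R$. The angle $\varphi_R\in(0,\pi/4]$ is chosen below. For a table $T$, define the polyhedron
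$$\mathcal C_j(T)=\{(x,y):\ \cos\varphi_j\,\langle u,x\rangle-\sin\varphi_j\,\langle T(u),y\rangle\le\zeta\ \text{ for all }u\in\mathcal U\}.$$
Let $H(r)=r^2$ for $0\le r\le1$ and $H(r)=2r-1$ for $r>1$. Record $i$ of group $s$ is
$$\begin{aligned}\ell(w)={}&\frac\mu2\Big(\|w_{s,0}\|^2+\sum_{s'}\sum_{j=1}^{R-1}\|w_{s',j}\|^2+\|w_R\|^2\Big)\\&+\frac{L-\mu}2\sum_{(s',j)\text{ owned by }s}H\Big(\operatorname{dist}\big((w_{s',j-1},w_{s',j}),\ \mathcal C_j(T^i_{s',j})\big)\Big).\end{aligned}$$
It depends on $S$ only through $\chi_s$.

The function $\frac12H(\operatorname{dist}(\cdot,\mathcal C))$ is the Moreau envelope of the distance to $\mathcal C$. It is therefore convex, $1$-smooth and $1$-Lipschitz. The owned edges are disjoint, and $\|w_{s,0}\|=\|w_0-h^{-1/2}\chi_s\|$. Hence Assumption 1 holds, and
$$\|\nabla\ell(w)-\mu w\|\le\mu\sqrt B+L\sqrt R.\tag{A10}$$
All losses of group $s$ vanish when $w_0=h^{-1/2}\chi_s$ and the other blocks are zero. Thus $F_k^\star=0$ for all $k$, and $\Gamma(\mathcal D)=F^\star$.

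### Appendix C.2. Key Lemmas

For $b=(b_0,\dots,b_R)$, put $e_j(b)=b_{j-1}\cos\varphi_j-b_j\sin\varphi_j$ and
$$\Phi(b)=\mu\Big(\frac{b_0^2}2+\sum_{j=1}^{R-1}b_j^2+\frac{b_R^2}2\Big)+\frac{L-\mu}2\sum_{j=1}^Re_j(b)^2 .$$
Call $b\ge0$ *admissible* if $b_0=1$, $\;b_j\le1$ for $j<R$, all $e_j(b)\ge0$, and $\sum_je_j(b)\le1$. On $\mathcal A$, let $w^b$ be the point with $w_0=(\chi_++\chi_-)/(2\sqrt h)$ and $w_{s,j}=b_jU_{s,j}$ for $j\ge1$.

**Lemma A2** (Reduction to a scalar chain). *On $\mathcal A$, every admissible $b$ satisfies $F(w^b)\le\Phi(b)$. Moreover, for every $w$, with $x_j=\frac12\sum_s\langle U_{s,j},w_{s,j}\rangle$,*
$$F(w)\ge\Phi(b)+\sum_{j=1}^R\partial_j\Phi(b)\,(x_j-b_j)-L\zeta .$$

For a random variable $X$ with values in a finite set, let $\mathsf D(X\mid Y)$ be the expected TV distance between the conditional law of $X$ given $Y$ and the uniform law. Processing $Y$ with fresh randomness cannot increase $\mathsf D$. Put
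$$\tau=2n\delta+n\sqrt{2Rn(1+\epsilon)/M}\ \le\ \frac1{2RB^{3/2}}.$$

**Lemma A3** (A table cannot be published). *Consider one edge. If $Y$ is an $(\epsilon,\delta)$-DP randomized function of its tables $T^1,\dots,T^{n/2}$, then $\frac1M\sum_u\mathsf D(a_u\mid Y)\le\tau$.*

**Lemma A4** (One edge per round). *Let $\Theta_{-(s,j)}$ denote the variables of all edges other than $(s,j)$. For every $(\epsilon,\delta)$-DP protocol and $1\le j\le R$,*
$$\mathsf D\big(U_{s,j}\mid\Pi_j,S,\Theta_{-(s,j)}\big)\le j\tau .$$

### Appendix C.3. Completing the Proof of Theorem 3

**The output misses the last direction.** The pointer $U_{-,R}$ is determined by $S$ and $\Theta_{-(+,R)}$. Two applications of Lemma A4 therefore show that $(\Pi_R,U_{+,R},U_{-,R})$ is within TV distance $2R\tau$ of a triple in which the pointers are uniform, independent of each other and independent of $\Pi_R$.

Let $X=|\langle U_{+,R},\hat w_R\rangle|$ if $U_{+,R}=U_{-,R}$ and $\|\hat w_R\|\le2\sqrt\kappa$, and let $X=0$ otherwise. For independent uniform pointers, Cauchy–Schwarz gives $\mathbb EX\le2\sqrt\kappa B^{-3/2}$. Since $0\le X\le2\sqrt\kappa$, (A9) yields
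$$\mathbb E[X\mid\mathcal A]\le2B\cdot2\sqrt\kappa\,(B^{-3/2}+2R\tau)\le8\sqrt{\kappa/B}.\tag{A11}$$

**Excess loss.** Take $\varphi_R=\pi/4$. We use $(L-\mu)\cosh\theta=L+\mu$ and $(L-\mu)\sinh\theta=2\sqrt{\mu L}$. The partial derivatives of $\Phi$ are $\frac{L-\mu}2$ times
$$b_0\cosh\theta-b_1,\qquad2b_j\cosh\theta-b_{j-1}-b_{j+1}\ \ (0<j<R),\qquad b_R\cosh\theta-b_{R-1}.$$
Consider the admissible profiles
$$b_j^{\rm c}=\frac{\cosh((R-j)\theta)}{\cosh(R\theta)},\qquad b_j^{\rm s}=\frac{\sinh((R-j)\theta)}{\sinh(R\theta)} .$$
For both, the interior derivatives vanish and $b_R\,\partial_R\Phi=0$. Euler's identity $\Phi=\frac12\sum_jb_j\partial_j\Phi$ gives
$$\Gamma_0:=\Phi(b^{\rm c})=\frac{\sqrt{\mu L}}2\tanh(R\theta),\qquad\Phi(b^{\rm s})=\frac{\sqrt{\mu L}}2\coth(R\theta)=(1+C_R)\Gamma_0 .$$
Comparison with $R=1$ shows that $\Gamma_0\ge\mu/2$ and $\Phi(b^{\rm s})\le L/2$. Also, $|\partial_R\Phi(b^{\rm s})|\le L$.

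On $\mathcal A$, Lemma A2 with $b^{\rm c}$ gives $\Gamma(\mathcal D)=F^\star\le\Gamma_0$. With $b^{\rm s}$, it gives
$$F(\hat w)\ge(1+C_R)\Gamma_0-L(X+\zeta)$$
whenever $\|\hat w_R\|\le2\sqrt\kappa$. If $\|\hat w_R\|>2\sqrt\kappa$, then $F(\hat w)\ge2L$, and this inequality still holds. By (A11),
$$\mathbb E[F(\hat w)-F^\star\mid\mathcal A]\ge C_R\Gamma_0-10L\sqrt{\kappa/B}\ge\Big(C_R-\frac{20\kappa^{3/2}}{\sqrt B}\Big)\Gamma_0 .$$

**Parameter error.** Now take $\tan\varphi_R=\kappa^{-1/4}$, so that $\cos^2\varphi_R=(1+\rho)/2$. Let
$$b_j=\rho^j\quad(j<R),\qquad b_R=(\sqrt\kappa-1)\kappa^{-1/4}\rho^{R-1}.$$
Then $e_j(b)\cos\varphi_j=(1-\rho)\rho^{j-1}/2$ for all $1\le j\le R$, so $b$ is admissible. Using $(L-\mu)(1-\rho)^2=4\mu\rho$ and $(L-\mu)(1-\rho)=2\mu(\sqrt\kappa-1)$, we obtain
$$\partial_j\Phi=2\mu\rho^j-\tfrac12(L-\mu)(1-\rho)^2\rho^{j-1}=0\quad(0<j<R),$$
$$\partial_R\Phi=\mu b_R-\tfrac12(L-\mu)(1-\rho)\rho^{R-1}\tan\varphi_R=0 .$$
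In this case put $\Gamma_0:=\Phi(b)=\frac12\partial_0\Phi=\sqrt{\mu L}/2$. Then $\frac\mu2b_R^2=C_R'\Gamma_0$.

On $\mathcal A$, Lemma A2 gives $\Gamma_0-L\zeta\le F^\star\le F(w^b)\le\Gamma_0$. Strong convexity implies $\|w^b-w^\star\|\le2\sqrt{\kappa/B}$. Hence
$$\|\hat w-w^\star\|\ge b_R-X-2\sqrt{\kappa/B}$$
whenever $\|\hat w_R\|\le2\sqrt\kappa$. The inequality also holds otherwise, because $b_R\le\kappa^{1/4}$ and $\frac\mu2\|w_R^\star\|^2\le\Gamma_0$ gives $\|w^\star_R\|\le\kappa^{1/4}$. Using $(b_R-y)_+^2\ge b_R^2-2b_Ry$ and (A11),
$$\tfrac\mu2\,\mathbb E\big[\|\hat w-w^\star\|^2\mid\mathcal A\big]\ge C_R'\Gamma_0-10\mu\kappa^{1/4}\sqrt{\kappa/B}\ge\Big(C'_R-\frac{20\kappa^{3/2}}{\sqrt B}\Big)\Gamma_0 .$$

**Scaling.** In either case, replace every loss by $\gamma^2\ell(w/\gamma)$, where $\gamma^2=\Gamma/\Gamma_0\le2\Gamma/\mu$. This preserves $\mu$ and $L$, and it multiplies the heterogeneity and both errors by $\gamma^2$. It multiplies the bound (A10) by $\gamma$, so Assumption 2 holds by the hypothesis on $\mathcal G$. Every dataset arising in $\mathcal A$ now has $\Gamma(\mathcal D)\le\Gamma$, and one of them has expected error at least the conditional average. □

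## Appendix D. Proofs of Key Lemmas in Theorem 3

### Appendix D.1. Proof of Lemma A2

At $w^b$ we have $w_{s,0}=U_0$, so edge $(s,j)$ sees the pair $(b_{j-1}U_{s,j-1},\,b_jU_{s,j})$. Write $e=e_j(b)$. This pair is at distance $e$ from
$$\big((b_{j-1}-e\cos\varphi_j)\,U_{s,j-1},\ (b_j+e\sin\varphi_j)\,U_{s,j}\big).$$
The first coefficient lies in $[0,1]$ and the second is nonnegative.

Consider any record's polyhedron at this second point. The left side of the constraint indexed by $U_{s,j-1}$ is zero. The left side of every other constraint is at most $\zeta$, since all the vectors are nonnegative and distinct codewords have inner product at most $\zeta$. The distance to the polyhedron is therefore at most $e$. Each group has weight $1/2$, and summing gives $F(w^b)\le\Phi(b)$.

For a general $w$, put $x_{s,j}=\langle U_{s,j},w_{s,j}\rangle$. The constraint indexed by $U_{s,j-1}$ has a unit normal, so the distance on edge $(s,j)$ is at least $e_j(x_s)-\zeta$. Also, $H(r)\ge2er-e^2$ for $e\in[0,1]$. Thus
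$$\|w_{s,j}\|^2\ge2b_jx_{s,j}-b_j^2,\qquad H(\operatorname{dist})\ge2e_j(b)\big(e_j(x_s)-\zeta\big)-e_j(b)^2 .$$
Summing these tangent bounds gives
$$F(w)\ge\Phi(b)+\sum_{j=0}^R\partial_j\Phi(b)(x_j-b_j)-(L-\mu)\zeta\sum_je_j(b).$$
Finally, $\chi_++\chi_-$ vanishes on the support of $U_0$, so $x_0=1=b_0$. □

### Appendix D.2. Proof of Lemma A3

Let $U$ be an independent uniform element of $\mathcal U$. Let $\mathsf P_i$ be the law of $(Y,U,a_U)$ given $m_U=i$. We first show that
$$\mathrm{TV}(\mathsf P_i,\mathsf P_{i-1})\le\tau/n\qquad(1\le i\le n/2).\tag{A12}$$

Let $W$ consist of all pairs $(a_u,a_u')$, the set $\mathcal I=\{u:m_u\in\{i-1,i\}\}$, and the thresholds outside $\mathcal I$. Given $W$, every table except $T^i$ is fixed. The table $T^i$ is determined by the bits $Z_u=\mathbf 1\{m_u=i\}$, $u\in\mathcal I$. These bits are independent with mean $p=\pi_i/(\pi_i+\pi_{i-1})$.

Fix $W$, and let $\mathsf K_z$ be the law of $Y$ given $Z=z$. Any two values of $z$ give datasets differing in at most one record. So $(\mathsf K_z-e^\epsilon\mathsf K_0)_+$ has mass at most $\delta$. Remove this mass from $\mathsf K_z$ and redistribute it according to $\mathsf K_0$. The resulting law $\mathsf K'_z$ is within TV distance $\delta$ of $\mathsf K_z$ and satisfies $\mathsf K'_z\le(e^\epsilon+1)\mathsf K_0$. For $Y'\sim\mathsf K'_Z$, independence of the bits gives
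$$\sum_{u\in\mathcal I}I(Z_u;Y')\le I(Z;Y')\le\max_z\mathrm{KL}(\mathsf K'_z\,\|\,\mathsf K_0)\le1+\epsilon .$$

Let $\Delta_u(W)$ be the TV distance between the laws of $Y'$ given $Z_u=1$ and given $Z_u=0$. Pinsker's inequality gives $I(Z_u;Y')\ge2p(1-p)\Delta_u^2$. Moreover,
$$p(1-p)\,\mathbb P[u\in\mathcal I]=\frac{\pi_i\pi_{i-1}}{\pi_i+\pi_{i-1}}\ge\frac1{4Rn}.$$
Averaging over $W$ yields
$$\frac1M\sum_u\mathbb E[\Delta_u^2\mid u\in\mathcal I]\le\frac{2Rn(1+\epsilon)}M.$$
The law of $W$ is the same given $m_u=i$ as given $m_u=i-1$, and $W$ determines $a_u$. Therefore
$$\mathrm{TV}(\mathsf P_i,\mathsf P_{i-1})\le2\delta+\frac1M\sum_u\mathbb E[\Delta_u\mid u\in\mathcal I],$$
and Cauchy–Schwarz proves (A12).

The law of $(Y,U,a_U)$ is a mixture of the $\mathsf P_i$, so it is within $\tau/2$ of $\mathsf P_0$. Under $\mathsf P_0$, no table uses $a_U$, which is thus uniform and independent of $(Y,U)$. Restoring the true marginal of $(Y,U)$ costs at most another $\tau/2$. □

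### Appendix D.3. Proof of Lemma A4

Fix $s$ and omit it from the indices of pointers and edges. Let $Y_j$ consist of $\Pi_{j-1}$ and the round-$j$ messages of the group that owns edge $j$. The other group's round-$j$ messages can be generated from $(\Pi_{j-1},S,\Theta_{-j})$ with fresh randomness. It therefore suffices to bound $\mathsf D(U_j\mid Y_j,S,\Theta_{-j})$. We use induction on $j$.

For $j=1$, condition on $\chi_s$ and $\Theta_{-1}$. Then $Y_1$ is a private function of the tables of edge $1$. The pointer $U_0$ is uniform and independent of $(\Theta_1,Y_1)$, and together with $\chi_s$ it determines $S$. Lemma A3 gives the bound $\tau$.

For $j\ge2$, let $W$ consist of $S$ and the variables of all edges other than $(s,j-1)$ and $(s,j)$. The likelihood of $Y_j$ is a product of two factors, each depending on the data of only one group. Edges $j-1$ and $j$ have different owners, so $\Theta_{j-1}$ and $\Theta_j$ remain independent given $(Y_j,W)$.

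Let $\psi(Y_j,W,u)\in[0,1]$ be the TV distance from uniform of the entry $a_u$ of edge $j$, given $(Y_j,W)$. Since $U_{j-1}$ is determined by $(W,\Theta_{j-1})$, this independence gives
$$\begin{aligned}\mathsf D(U_j\mid Y_j,W,\Theta_{j-1})&=\mathbb E\,\psi(Y_j,W,U_{j-1})\\&\le\frac1M\sum_u\mathbb E\,\psi(Y_j,W,u)+\mathsf D(U_{j-1}\mid Y_j,W).\end{aligned}$$

Given $W$, and averaging over the independent $\Theta_{j-1}$, the variable $Y_j$ is a private function of the tables of edge $j$. The first term is thus at most $\tau$ by Lemma A3.

The owner of edge $j$ does not use $\Theta_{j-1}$. Hence $(Y_j,W)$ can be generated from $(\Pi_{j-1},S,\Theta_{-(j-1)})$ with fresh randomness. The second term is at most $(j-1)\tau$ by induction. □

## Appendix E. Proof of Theorem 4

For (a), the hypotheses give $\nu\to0$ as $n,Q\to\infty$, so Theorem 2 proves the upper bounds. For the lower bounds, fix $B\ge3$ with $20\kappa^{3/2}/\sqrt B\le\eta$, and take $\mathcal G$ as in Theorem 3. The conditions on $\delta$ and $d$ then hold for all large $n$.

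For (b), strong convexity gives $\mathcal E_R'\le\mathcal E_R\le\mathcal E_1$. Write the losses as $\ell_i=\frac\mu2\|\cdot\|^2+h_i$, where $h_i$ is convex and $\mathcal G$-Lipschitz.

Suppose that $n\delta\to\infty$. Publish each record independently with probability $\delta$, which is $(0,\delta)$-DP. The PS minimizes
$$\tilde F=\frac\mu2\|\cdot\|^2+\frac1{n\delta}\sum_{i\text{ published}}h_i.$$
The vector $\nabla\tilde F(w^\star)$ has mean zero and second moment at most $\mathcal G^2/(n\delta)$. Also, $\|\hat w-w^\star\|\le\|\nabla\tilde F(w^\star)\|/\mu$. The expected excess loss is therefore at most $\kappa\mathcal G^2/(2\mu n\delta)$, which tends to zero.

Suppose instead that $d/\ln n\to0$, and fix $s\in(0,1)$. The ball of radius $\mathcal G/\mu$ about the origin contains $w^\star$. It has an $(s\mathcal G/\mu)$-net with $m\le(3/s)^d$ points. Client $k$ releases $F_k(w)-F_k(0)$ at every net point, with Laplace noise of scale $2m\mathcal G^2/(\mu n_k\epsilon)$. This is $(\epsilon,0)$-DP. The PS selects the point with the smallest weighted sum. Bounding the largest noise value by the sum of all their magnitudes gives
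$$\mathbb E[F(\hat w)-F^\star]\le\frac{\mathcal G^2}\mu\Big(\frac{\kappa s^2}2+\frac{4N(3/s)^{2d}}{n\epsilon}\Big).$$
Let $n\to\infty$ and then $s\to0$. □
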